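\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,array}
\usepackage[table]{xcolor}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\X}{\cellcolor{black!45}}

\title{Hardness of Distance-Optimal Multi-Agent Path Finding\\ from a Single Corridor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In distance-optimal multi-agent path finding (MAPF), agents on a graph must reach
their targets without colliding and with the least total travel. Geft and Halperin
proved that this problem is NP-hard on three-row grids with obstacles, for both
parallel and sequential motion. They also showed that, under the Exponential Time
Hypothesis, it cannot be solved on such grids in time subexponential in the number
of agents or of vertices. We give a simpler proof of this theorem. In our reduction
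a variable is just a dead end, and all agents pass through one cell of a straight
corridor. The order in which they reach that cell determines a satisfying
assignment, because two agents on a path cannot get past each other. No blocking
agents and no rescheduling of plans are needed. As in the original proof, it is
already hard to decide whether every agent can follow a shortest path, and the
result also holds for monotone plans.
\end{abstract}

\section{Introduction}

Robots that share a warehouse floor have to be routed so that they do not collide,
and it is natural to ask that they travel as little as possible. With the floor
modeled as a grid, this is distance-optimal MAPF. A short hardness proof is useful
for such a problem, since it isolates the interactions that an algorithm has to
resolve. We show that one interaction suffices: two agents that need the same
passage in opposite directions.

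\medskip\noindent\textbf{Previous work.}
With a single empty vertex, minimizing the number of moves is NP-hard on general
graphs~\cite{Goldreich} and on grids~\cite{RW,DR}. Hardness under parallel motion
was shown for general graphs by Yu and LaValle~\cite{YL} and for planar graphs by
Yu~\cite{Yu}. Answering a question of Banfi et al.~\cite{Banfi}, Geft and
Halperin~\cite{GH22} proved hardness on three-row grids with many empty vertices.
Their reduction from 3-SAT has linear size, so it gives an exponential lower bound
under the Exponential Time Hypothesis (ETH).

The main obstacle in these proofs is that an agent may stop partway and let others
pass. In~\cite{GH22}, agents cross a series of two-lane variable gadgets, each of
which is an opportunity to overtake. The proof therefore first treats monotone
plans, which have no such stops. It then adds a blocker agent to every variable
gadget, shows that the blockers confine all traffic to one route, and tracks the
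agents along that route.

More recently, Geft~\cite{Geft26} proved NP-hardness on trees, including combs that
embed in the grid. That proof reduces Feedback Arc Set to a stack rearrangement
problem, and the latter to MAPF. It counts the agents that make a detour, and uses
an induction to reschedule the remaining agents so that each moves without
interruption. Table~\ref{tab:comp} compares these two proofs with ours.

\begin{table}[t]
\centering\small
\caption{Hardness proofs for (labeled) distance-optimal MAPF on narrow grids. The
last column shows whether the cost bound in the reduction is $d^*$, the sum of the
agents' shortest-path distances.}
\label{tab:comp}
\medskip
\begin{tabular}{lllc}
\toprule
Paper & Intermediate motion problem & Stops are handled by & Bound $d^*$\\
\midrule
Geft and Halperin~\cite{GH22} & monotone MAPF & added blocker agents & yes\\
Geft~\cite{Geft26} & stack rearrangement & inductive rescheduling & no\\
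\midrule
this work & none & order of two agents on a path & yes\\
\bottomrule
\end{tabular}
\end{table}

\medskip\noindent\textbf{Contribution.}
We reprove the main theorem of~\cite{GH22} in full. Distance-optimal MAPF with $n$
agents on a three-row grid graph $G=(V,E)$ is NP-hard and, assuming the ETH, has no
$2^{o(n)}$-time or $2^{o(|V|)}$-time algorithm, for either parallel or sequential
motion (Corollary~\ref{cor:main}). The same reduction gives their result for
monotone plans (Corollary~\ref{cor:monotone}).

The simplification comes from representing a variable by a dead end beside the
corridor. The agents of its negative occurrences have to leave the dead end, and
those of its positive occurrences have to enter it. The truth value records
\emph{when} this exchange happens, so there is no lane to choose and nothing to
block. An agent on a shortest path enters only the two gadgets that contain its
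endpoints. Every constraint we need is then a case of one short lemma about two
agents, which applies directly to an arbitrary plan of cost $d^*$.

Several ingredients come from earlier work. The clause gadget, in which an agent
must cross the position of one of its literals, and the three-stage plan are adapted
from Geft and Halperin~\cite{GH21,GH22}. Constraints that place events before or
after a pivot appear in the Pivot Scheduling problem of Abrahamsen et
al.~\cite{AGHU}. Opposing traffic encodes truth values in the reductions of
Yu~\cite{Yu} and Geft~\cite{Geft23}; the latter also sends the agents of positive
and negative clauses in opposite directions. Geft~\cite{Geft26} uses dead ends along
a corridor as stacks, including stacks that must be emptied before they are
refilled. What we add is the dead end as a variable gadget and the analysis by
arrival order at a single cell.

\medskip\noindent\textbf{Organization.}
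Sections~\ref{sec:terms} and~\ref{sec:eth} give the definitions and the form of SAT
that we use. Section~\ref{sec:monotone} describes the construction and turns a
satisfying assignment into a monotone plan. Section~\ref{sec:general} proves the
converse for general plans and derives the hardness results.

\section{Terminology}\label{sec:terms}

An instance $M$ consists of an undirected graph $G=(V,E)$ and $n$ agents. Agent $r$
has two \emph{endpoints}, a start $s(r)\in V$ and a target $t(r)\in V$. In a
\emph{motion plan}, each agent begins at its start, waits or crosses one edge in
each time step, and eventually stays at its target. All plans are required to be
collision-free: two agents never occupy the same vertex at the same time and never
cross the same edge in the same step.

The \emph{path} $P(r)$ is the walk that $r$ traces in $G$, with waiting omitted. The
\emph{cost} of a plan is the total length of these paths. Let $d^*(M)$ be the sum,
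over all agents $r$, of the distance in $G$ from $s(r)$ to $t(r)$. Every plan costs
at least $d^*(M)$, with equality exactly when each $P(r)$ is a shortest path.

\medskip\noindent\textbf{Distance-Optimal MAPF:}
Given $M$ and an integer $k$, decide whether $M$ has a motion plan of cost at
most $k$.

\medskip\noindent\textbf{Parallel, sequential, and monotone plans.}
The definition above allows \emph{parallel} motion. A plan is \emph{sequential} if
at most one agent moves in each step. It is \emph{monotone} if, in addition, each
agent completes its whole path before the next one sets out. Restricting the plans
in either way gives the sequential and monotone versions of the problem.

\medskip\noindent\textbf{Grids.}
A \emph{grid graph with three rows} is an induced subgraph of a $3\times w$ grid.
We call its vertices \emph{cells} and the missing vertices \emph{obstacles}.

\section{Lower Bounds from the Exponential Time Hypothesis}\label{sec:eth}

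By the Sparsification Lemma~\cite{IPZ}, the ETH~\cite{IP} implies that 3-SAT with
$N$ variables and $m$ clauses cannot be decided in time $2^{o(N+m)}$. It therefore
suffices to give a polynomial-time reduction from 3-SAT that produces $O(N+m)$
agents and cells.

Call a clause \emph{positive} if none of its literals is negated, and
\emph{negative} if all of them are. As is well known~\cite{Gold}, we may assume that
every clause is positive or negative and has at most three literals. To see this,
for each variable $x$ replace $\overline{x}$ everywhere by a new variable $x'$, and
then add the clause $(\overline{x}\lor\overline{x'})$. A satisfying assignment of
the old formula extends to the new one by setting $x'=\overline{x}$. A satisfying
assignment of the new formula satisfies the old one, since $x'$ can be true only if
$x$ is false. The new formula has size $O(N+m)$. From now on, $\phi$ is a formula of
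this form.

\section{Monotone Distance-Optimal Plans}\label{sec:monotone}

The idea is that the agent of a clause must pass through one of several doors, one
for each literal. The door of a positive literal is occupied until that literal's
agent moves, while the door of a negative literal is free until its agent moves. If
precisely the agents of true variables have moved, then the free doors are those of
the true literals.

We now build an instance $M$ from $\phi$; see Figure~\ref{fig:instance}.

\begin{figure}[t]
\centering\small
\setlength{\tabcolsep}{2pt}
\renewcommand{\arraystretch}{1.45}
\begin{tabular}{|*{20}{>{\centering\arraybackslash}p{1.5em}|}}
\multicolumn{2}{c}{$x$}&\multicolumn{1}{c}{}&
\multicolumn{2}{c}{$y$}&\multicolumn{1}{c}{}&
\multicolumn{1}{c}{$z$}&\multicolumn{1}{c}{}&
\multicolumn{2}{c}{pivot}&\multicolumn{1}{c}{}&
\multicolumn{5}{c}{$x\lor y\lor z$}&\multicolumn{1}{c}{}&
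\multicolumn{3}{c}{$\overline{x}\lor\overline{y}$}\\ \hline
$t_1$&$s_5$&\X&$t_2$&$s_6$&\X&$t_3$&\X&$s_4$&$t_7$&\X &     &  &     &  &$t_4$&\X&     &  &$s_7$\\ \hline
\X   &     &\X&\X   &     &\X&     &\X&\X   &     &\X &$s_1$&\X&$s_2$&\X&$s_3$&\X&$t_5$&\X&$t_6$\\ \hline
     &     &  &     &     &  &     &  &     &     &$o$&     &  &     &  &     &  &     &  &     \\ \hline
\end{tabular}
\caption{The instance for $(x\lor y\lor z)\land(\overline{x}\lor\overline{y})$, with
obstacles shaded. Agent $i$ goes from $s_i$ to $t_i$. Agents 4 and 7 are the clause
agents. If $x$ is true and $y,z$ are false, the plan of Theorem~\ref{thm:plan} moves
the agents in the order $5,1;\ 4,7;\ 6,2,3$.}
\label{fig:instance}
\end{figure}

\medskip\noindent\textbf{The grid.}
The bottom row has no obstacles and is called the \emph{corridor}. Single obstacles
divide the top row into \emph{rooms}. The middle row consists of obstacles, except
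for cells called \emph{doors}. From left to right, the rooms are:
\begin{itemize}
\item a room for each variable, with one cell per occurrence of that variable;
\item the \emph{pivot} room, with one cell per clause;
\item a room for each clause $C$, with $2|C|-1$ cells.
\end{itemize}
The variable rooms and the pivot are the \emph{dead ends}. Each has one door, below
its rightmost cell. A clause room has one door per literal, below its odd-numbered
cells. Let $o$ be the corridor cell in the column between the pivot and the first
clause room.

\medskip\noindent\textbf{The agents.}
A positive clause $C$ contributes:
\begin{itemize}
\item for each of its literals, a \emph{literal agent} that goes from the literal's
door to its cell in the variable's room;
\item a \emph{clause agent} that goes from the cell of $C$ in the pivot to the
rightmost cell of the room of $C$.
\end{itemize}
A negative clause contributes the same agents with start and target exchanged. All
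endpoints are distinct, and every agent has exactly one endpoint in a dead end.

\medskip\noindent\textbf{Shortest paths.}
The cell $o$ separates the two endpoints of every agent, so it cuts each of the
agent's shortest paths into a \emph{left half} and a \emph{right half}. We describe
both as paths from $o$. Left of $o$ the graph is a tree. Right of $o$, every
endpoint can be reached from $o$ by steps right and up, so the right halves are
exactly the paths that use only such steps. As no two doors are adjacent, we get:
\begin{enumerate}
\item[(L)] The left half is an initial part of the unique path from $o$ to the
leftmost cell of the agent's dead end.
\item[(R)] The right half of a literal agent follows the corridor and steps up into
its door. The right half of a clause agent follows the corridor, goes up through any
one door of its clause, and continues along the room.
\end{enumerate}

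\begin{theorem}\label{thm:plan}
If $\phi$ is satisfiable, then $M$ has a monotone motion plan of cost $d^*(M)$.
\end{theorem}

\begin{proof}
Fix a satisfying assignment. Handle the dead ends one at a time: first the rooms of
the true variables, then the pivot, then the rooms of the false variables. To handle
a dead end, first move the agents that start in it, beginning with the one nearest
the door. Then move the agents that end in it, beginning with the one whose target
is farthest from the door. Each agent moves once, along a shortest path.

This order ensures that no agent is obstructed inside its dead end. The corridor and
the doors of dead ends contain no endpoints, and a clause room contains only the
endpoint of its clause agent. By (L) and (R), it remains to find a free door for
each clause agent. When the pivot is handled, the literal agents that have moved are
exactly those of the true variables. Take a true literal of the clause. If it is
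positive, its agent has already left its door. If it is negative, its agent has not
yet come to its door. In both cases the door is free.
\end{proof}

\section{General Distance-Optimal Plans}\label{sec:general}

For the converse we keep the same instance and allow any plan of cost $d^*(M)$, with
parallel moves and arbitrary stops. All paths in such a plan are shortest, so (L)
and (R) apply. Let $\tau(r)$ be the first time at which agent $r$ is at $o$.

\begin{lemma}\label{lem:headon}
Let $a$ and $b$ be distinct agents in a plan of cost $d^*(M)$. Consider the half of
$P(a)$ traveled before $o$ and the half of $P(b)$ traveled after $o$. If one of
these halves contains the other, then $\tau(a)<\tau(b)$.
\end{lemma}

\begin{proof}
Let $Q$ be the longer half, a simple path with $o$ at one end. If
$\tau(b)\le\tau(a)$, then both agents stay on $Q$ from time $\tau(b)$ to time
$\tau(a)$. At the first of these times $b$ is at the end $o$, and at the second $a$
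is. So they exchange their order along $Q$, which forces them to share a vertex or
to swap across an edge.
\end{proof}

\begin{theorem}\label{thm:assignment}
If $M$ has a motion plan of cost $d^*(M)$, then $\phi$ is satisfiable.
\end{theorem}

\begin{proof}
By (L) and Lemma~\ref{lem:headon},
\begin{equation}\label{eq:outin}
\tau(a)<\tau(b)\quad\text{whenever $a$ starts in a dead end in which $b$ ends.}
\end{equation}
The clause agents of positive clauses start in the pivot, and those of negative
clauses end there. By~\eqref{eq:outin}, there is a real number $T$ such that
$\tau<T$ for all of the former and $\tau>T$ for all of the latter. Set a variable to
true if and only if some agent that ends in its room reaches $o$ before time $T$.

Let $C$ be a clause with clause agent $c$. By (R), $c$ passes through the door of
some literal of $C$, and its right half contains the right half of that literal's
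agent $r$. Let $x$ be the variable of this literal.

If $C$ is positive, then $r$ starts on the right and $c$ ends on the right.
Lemma~\ref{lem:headon} gives $\tau(r)<\tau(c)<T$. Since $r$ ends in the room of $x$,
the variable $x$ is true.

If $C$ is negative, then $c$ starts on the right and $r$ ends on the right.
Lemma~\ref{lem:headon} gives $T<\tau(c)<\tau(r)$. Since $r$ starts in the room of
$x$, every agent that ends there reaches $o$ later still, by~\eqref{eq:outin}. Hence
$x$ is false.

In both cases $C$ is satisfied.
\end{proof}

A monotone plan is sequential, and a sequential plan is a special parallel plan. So
in each of the three models, Theorems~\ref{thm:plan} and~\ref{thm:assignment} show
that $M$ has a plan of cost at most $d^*(M)$ if and only if $\phi$ is satisfiable.
Each variable, clause and literal occurrence contributes a constant number of agents
and columns, and $M$ and $d^*(M)$ can be computed in polynomial time. With
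Section~\ref{sec:eth}, this proves the main result.

\begin{corollary}\label{cor:main}
For both parallel and sequential motion, Distance-Optimal MAPF with $n$ agents is
NP-hard on grid graphs $G=(V,E)$ with three rows, even when $k=d^*(M)$. Assuming the
ETH, it cannot be solved on these instances in time $2^{o(n)}$ or in time
$2^{o(|V|)}$.
\end{corollary}

For monotone plans, Geft and Halperin also require that the instance have some
monotone plan, so that the hardness lies in the optimization. A spare door
provides this.

\begin{corollary}\label{cor:monotone}
Corollary~\ref{cor:main} also holds for monotone motion, even on instances that are
guaranteed to have a monotone plan.
\end{corollary}

\begin{proof}
Lengthen each clause room by two cells on the right, keeping the clause agent's
endpoint above the last literal's door, and add a spare door below the new last
cell. No shortest path of an agent uses a spare door, so (L), (R) and both theorems
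remain valid. For any assignment, the order in the proof of Theorem~\ref{thm:plan}
now gives a monotone plan in which the clause agents use the spare doors.
\end{proof}

\section{Conclusion}

We have derived the parallel, sequential and monotone hardness results
of~\cite{GH22} from one reduction and one lemma about a pair of agents.

\subsection{Implications of the proof}

Our instances leave very little choice of route. The graph has maximum degree three,
a literal agent has one shortest path, and a clause agent has at most three. Nor is
the grid crowded: more than half of its cells, including the whole corridor, are
initially empty. The difficulty lies in choosing the order in which the agents use
the corridor.

\subsection{Future work}

Our argument depends on traffic in both directions. It does not recover the further
observation in~\cite{GH22} that hardness persists when all agents head the same way.
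It also uses cycles at the clause rooms, so it does not give the hardness on trees
proved in~\cite{Geft26}. It would be interesting to see how far arrival order at a
single cell can shorten those arguments, and whether it can be made to work on grids
with two rows.

\begin{thebibliography}{99}\small

\bibitem{AGHU}
M.~Abrahamsen, T.~Geft, D.~Halperin, and B.~Ugav.
Coordination of multiple robots along given paths with bounded junction complexity.
In \emph{Proc.\ AAMAS}, 2023. arXiv:2303.00745.

\bibitem{Banfi}
J.~Banfi, N.~Basilico, and F.~Amigoni.
Intractability of time-optimal multirobot path planning on 2D grid graphs with holes.
\emph{IEEE Robotics and Automation Letters}, 2(4), 2017.

\bibitem{DR}
E.~D. Demaine and M.~Rudoy.
A simple proof that the $(n^2-1)$-puzzle is hard.
\emph{Theoretical Computer Science}, 732, 2018.

\bibitem{Geft23}
T.~Geft.
Fine-grained complexity analysis of multi-agent path finding on 2D grids.
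In \emph{Proc.\ SoCS}, 2023. arXiv:2305.16303.

\bibitem{Geft26}
T.~Geft.
Hardness of multi-agent path finding on trees: A unified approach.
In \emph{Proc.\ ESA}, Article 157, 2026. arXiv:2606.06686.

\bibitem{GH21}
T.~Geft and D.~Halperin.
On the complexity of a family of decoupled multi-robot motion planning problems.
arXiv:2104.07011, 2021.

\bibitem{GH22}
T.~Geft and D.~Halperin.
Refined hardness of distance-optimal multi-agent path finding.
In \emph{Proc.\ AAMAS}, 2022. arXiv:2203.07416.

\bibitem{Gold}
E.~M. Gold.
Complexity of automaton identification from given data.
\emph{Information and Control}, 37(3), 1978.

\bibitem{Goldreich}
O.~Goldreich.
Finding the shortest move-sequence in the graph-generalized 15-puzzle is NP-hard.
In \emph{Studies in Complexity and Cryptography}, Springer, 2011. Written in 1984.

\bibitem{IP}
R.~Impagliazzo and R.~Paturi.
On the complexity of $k$-SAT.
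\emph{Journal of Computer and System Sciences}, 62(2), 2001.

\bibitem{IPZ}
R.~Impagliazzo, R.~Paturi, and F.~Zane.
Which problems have strongly exponential complexity?
\emph{Journal of Computer and System Sciences}, 63(4), 2001.

\bibitem{RW}
D.~Ratner and M.~Warmuth.
The $(n^2-1)$-puzzle and related relocation problems.
\emph{Journal of Symbolic Computation}, 10(2), 1990.

\bibitem{Yu}
J.~Yu.
Intractability of optimal multirobot path planning on planar graphs.
\emph{IEEE Robotics and Automation Letters}, 1(1), 2016.

\bibitem{YL}
J.~Yu and S.~M. LaValle.
Structure and intractability of optimal multi-robot path planning on graphs.
In \emph{Proc.\ AAAI}, 2013.

\end{thebibliography}
\end{document}
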